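# The Optimal Advantage of Sequential Subgraph Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

Subgraph GNNs can save computation by processing only a few node-marked copies of their input. Bevilacqua et al. (2024) showed that it helps to choose these copies sequentially: on a certain graph family, their architecture Policy-Learn needs $\ell$ subgraphs, while random and one-shot sampling need $\Theta(\ell\log\ell)$. We determine how large this advantage can be. For large $N$ and $2\le T\le N/\log^2N$, we construct connected, bounded-degree graphs on $N$ nodes that Policy-Learn identifies with $T$ subgraphs, while every policy with $R<T$ rounds of selection needs $\Omega(T+N(1-R/T))$. A matching upper bound holds for every family that Policy-Learn identifies with $T$ subgraphs. In particular, two sequentially chosen subgraphs can do the work of $\Omega(N)$ subgraphs chosen at once. The lower bound allows unlimited computation, any fixed number of marks per subgraph, and closed-walk structural encodings.

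## 1 Introduction

A node-marking Subgraph GNN runs a message-passing network (MPNN) on $N$ copies of an $N$-node graph, each with a different marked node. This takes it beyond the Weisfeiler–Leman (WL) test, at $N$ times the cost. Many methods therefore keep only a small bag of copies. Some choose the bag at once (Qian et al., 2022; Southern et al., 2025). Others let each choice depend on the subgraphs already processed (Kong et al., 2023; Bevilacqua et al., 2024).

The main theorem of Bevilacqua et al. (2024) supports the second approach. With $\ell$ selections, Policy-Learn identifies disjoint unions of $\ell$ circulant skip link (CSL) graphs. Random sampling and the one-shot method OSAN succeed with probability only $\ell!/\ell^\ell$ at that budget. However, $O(\ell\log\ell)$ random subgraphs already suffice on these graphs. The saving is logarithmic, and it costs $\ell$ steps that cannot run in parallel.

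We therefore ask: *how many subgraphs does it take to replace $T$ sequential selections by $R<T$ parallel rounds?* We show that the worst-case answer is
$$\Theta\big(T+N(1-R/T)\big).$$
For one-shot selection, the gap of $T$ versus $T\log T$ becomes $T$ versus $\Omega(N)$, a constant fraction of the full bag. Giving up even one round can cost $\Omega(N/T)$ subgraphs.

**Contributions.** We prove (1) a separation between Policy-Learn and all policies with fewer rounds; (2) a converse showing that this separation is optimal up to constants; and (3) lower bounds for networks whose subgraphs exchange messages, which remain optimal for one round and lose at most two logarithmic factors otherwise.

## 2 Related Work

**Subgraph selection.** OSAN (Qian et al., 2022) scores subgraphs by an MPNN on the unmarked graph. HyMN (Southern et al., 2025) uses closed-walk counts both to select roots and as node features. Its analysis separates top-1 marking from these features, in both directions. MAG-GNN (Kong et al., 2023) moves tuples of marks by reinforcement learning. Its authors give an example on which uniformly random moves need linearly many steps, a bound specific to that baseline.

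**Adaptivity.** Pointer chasing is the classical way to separate numbers of rounds (Nisan & Wigderson, 1993), and the idea of saving rounds by random sampling comes from that work. Canonne & Gur (2018) combine pointers with codes to obtain a round hierarchy in property testing. We also use coset coding (Ozarow & Wyner, 1984) and depth-robust graphs (Erdős et al., 1975; Alwen et al., 2018). Mahmoody et al. (2013) used the latter to force sequential work.

**Gadgets for WL.** Our gates are switchable versions of the gadget of Cai et al. (1992). Treating refinement as circuit evaluation goes back to Grohe (1999). Neuen & Schweitzer (2018) use closure under parity constraints to limit the effect of marking.

The closest work is Bevilacqua et al. (2024), whose architecture we keep. Our separation strengthens theirs in three ways: (i) the gap is optimal; (ii) it applies to all policies with a given number of rounds; and (iii) it covers every number of rounds between $1$ and $T$.

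## 3 Problem Formulation

The graphs in a family share a set of $N$ nodes. Logarithms are binary, and $[m]=\{1,\dots,m\}$.

**Policy-Learn.** The bag initially contains the unmarked graph. At each of $T$ steps, the selection network applies an MPNN to each member of the bag separately. It pools each node's representations across the bag and applies a node-wise MLP to obtain nonnegative weights. A root is sampled in proportion to these weights, and the graph with that root marked joins the bag. The prediction network then applies an MPNN to each member separately, pools over subgraphs and nodes, and applies an MLP. We use layers $h_u\leftarrow\mathrm{MLP}(h_u,\sum_{v\sim u}h_v)$ with ReLU activations. Pooling may be by sum, mean or maximum.

**Views.** Let $A$ and $D$ be the adjacency and degree matrices. The *closed-walk encoding* of a node $u$ lists $M_{uu}$ for every finite product $M$ of $A$, $D^{1/2}$ and $D^{-1/2}$, with $0^{-1/2}=0$. It determines subgraph centrality and random-walk return probabilities.

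Given a tuple $\mathbf v$ of marked nodes, color each node by its features, its closed-walk encoding and its positions in $\mathbf v$. Then run WL, taking the new color of a node to be its old color together with the multiset of its neighbors' colors. The *view* of $\mathbf v$ records the color of every node at every iteration. It determines the output of every MPNN on the marked graph.

**Definition 1 ($R$-round policy).** An *$R$-round policy of order $\kappa$* starts with the view of the empty tuple. In each of $R$ rounds, it names a batch of tuples of at most $\kappa$ nodes and receives their views. It then gives an answer. Its choices and answer are arbitrary randomized functions of everything it has received, and may be tailored to the family. Its *bag size* is the maximum total number of tuples named.

With separately encoded marked subgraphs, random sampling, OSAN and HyMN are one-round policies. Policy-Learn is a $T$-round policy of order one.

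**Objective.** Among families that Policy-Learn identifies with $T$ selections, we seek the largest bag size that an $R$-round policy can be forced to use.

## 4 Insights for Limiting What a Subgraph Reveals

We need graphs in which a well-placed mark reveals a great deal and every other mark reveals very little. Proofs are in Appendix A.

**Gates with hidden states.** A *circuit* consists of variables and gates. Each variable has one or more *copies*, arranged in a tree. A gate $(z;x,y)$ is attached to one copy of each of three distinct variables, its *head* $z$ and its *tails* $x,y$. Every copy is attached to some gate. Each gate is either *on* or *off*.

**Definition 2 (Gate graph).** The graph of a circuit has three parts.

- Each copy is a pair of nodes with values $0$ and $1$. Nodes of equal value in adjacent copies are joined.
- Each gate $(z;x,y)$ has eight nodes $(\alpha,\beta,\gamma)\in\mathbb F_2^3$. Such a node is joined to value $\beta$ in the copy of $x$ and to value $\gamma$ in the copy of $y$. In the copy of $z$, it is joined to $\beta+\gamma$ if the gate is on, and to $\alpha$ if it is off.
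- Call these pairs and eight-node sets *cells*, and number them. The *skeleton* is a tree $\sigma_1,\sigma_2,\dots$ with edges $\sigma_i\sigma_{\lfloor i/2\rfloor}$ for $i\ge2$. The whole $i$-th cell is joined to $\sigma_i$. The node $\sigma_i$ gets one pendant leaf if $i$ is even, two if $i>1$ is odd, and three, four or five if $i=1$.

Skeleton nodes without cells serve as padding. Each adds two or three nodes, so a circuit with $n_0$ nodes in $c$ cells yields a graph of any order $N\ge n_0+3c+1$. This graph is connected and has diameter $O(\log N)$.

A mark *touches* a variable if it lies in a copy of that variable or in a gate attached to it.

**Proposition 1 (Hidden states).** *Consider two assignments of states to one circuit, and a tuple $\mathbf v$. Suppose that a set $K$ of variables contains all those touched by $\mathbf v$, and that*

*(a) no gate that is on in either assignment has exactly two variables in $K$;*

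*(b) every gate whose two states differ has its head outside $K$.*

*Then $\mathbf v$ has the same view in both graphs.*

Taking $K=\emptyset$ shows that the unmarked view does not depend on the states.

**Families that must be read in order.** Our graphs have $T$ levels, each storing a word. One mark at the level's *key* reads the entire word, but the position of the key depends on earlier words. Two known ingredients prevent shortcuts.

**Lemma 1 (Depth-robust graphs and codes).**

*(a) For $T\ge2$, there is a directed graph $\Gamma$ on $[T]$, with edges going from smaller to larger vertices and maximum out-degree $d=O(\log T)$, such that for every $X\subseteq[T]$ the graph $\Gamma-X$ has a directed path on at least $T-16|X|$ vertices.*

*(b) If $\nu\le s/8$, there is $H\in\mathbb F_2^{\nu\times s}$ such that every equation $H\xi=z$ has a solution vanishing on any prescribed set of at most $s/4$ coordinates.*

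Fix $\kappa$, and let $2\le T\le N/\log^2N$. Set $q=2\kappa+1$. Let $s=2^b$ be the largest power of two not exceeding $N/(32qT)$, and put $\nu=db+\lceil\log N\rceil$. Since $s>\log^2N/(64q)$ and $d=O(\log N)$, we have $\nu\le s/8$ for large $N$. Fix $\Gamma$ and $H$ as in Lemma 1.

Let $w=(w_1,\dots,w_T)$, where $w_t\in\mathbb F_2^s$ has coordinates indexed by $j\in\mathbb F_2^b$. Give each edge $(i,t)$ leaving $i$ its own block of $b$ coordinates among the first $db$ coordinates of $Hw_i$. The contents of this block form the *share* $z_{i,t}$. The last $\lceil\log N\rceil$ coordinates are *spare*. Define the keys by
$$k_t=\sum_{(i,t)\in\Gamma}z_{i,t}\in\mathbb F_2^b. \tag{1}$$
Thus $k_1=0$, and $k_t$ depends only on $w_1,\dots,w_{t-1}$.

**Definition 3 (The family $\mathcal F$).** Level $t$ has $q$ variables $a_1,\dots,a_q$, called *buses*, and $s$ *units* $(t,j)$. Each unit has one copy of each bus of its level. The $s$ copies of a bus form a binary tree of depth at most $b$. Each unit also has private one-copy variables $x,y,p_2,\dots,p_q$, and we write $p_1=a_1$. Its gates are:

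- *key gates* $(x;y,a_i)$ for $i\in[q]$, which are on exactly when $j=k_t$;
- *chain gates* $(p_i;p_{i-1},a_i)$ for $2\le i\le q$. These are always on for $i<q$, and the last is on exactly when $w_{t,j}=1$.

Let $G_w$ be the gate graph, padded to $N$ nodes, and let $\mathcal F$ be the set of all $G_w$.

A unit has $20q-6$ nodes in $4q$ cells, so $N\ge32qsT$ leaves enough room. The maximum degree is at most $\max(15,4q+1)\le8\kappa+7$.

A *probe* of unit $(t,j)$ returns $w_{t,j}$ and whether $j=k_t$. If $j=k_t$, the probe is a *hit* and also returns all of $w_t$.

**Proposition 2 (A mark reveals at most one probe).** *In $\mathcal F$, the view of a tuple of at most $\kappa$ nodes is determined by the answers to probes of the units containing those nodes.*

## 5 Method

We now give weights with which Policy-Learn reads $G_w$.

### 5.1 Overview

At step $t$, the network marks a node in the first key gate of unit $(t,k_t)$. That subgraph reveals $w_t$, and equation (1) then locates the next key.

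All channels between layers are Boolean. A layer tells each node how many of its neighbors have each bit set. For integers $c$ and $m$, the indicator of $c\ge m$ equals $\mathrm{ReLU}(c-m+1)-\mathrm{ReLU}(c-m)$. Hence polynomial-size MLPs can threshold these counts and evaluate polynomial-size Boolean circuits exactly. The separate marking stream in the original implementation is not needed and can be zeroed after the input.

### 5.2 Subgraph Selection Network

**Addresses.** The pendant leaves are the only nodes of degree one, so skeleton nodes recognize themselves and count their leaves. This identifies $\sigma_1$. Once $\sigma_i$ knows its index, its unindexed skeleton neighbors take index $2i$ or $2i+1$ according to their leaf counts. After $O(\log N)$ layers, each cell node reads its cell's index from its skeleton neighbor.

**Reading.** Suppose that the root is the node $(\alpha,\beta,\gamma)$ in the first key gate of unit $(t,k_t)$. The encoder sets a bit, which we call *lit*, in four stages.

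1. The root lights its neighbors in $x$ and $y$. They have values $\beta+\gamma$ and $\beta$.
2. In each key gate of this unit, the nodes adjacent to both are $(0,\beta,\gamma)$ and $(1,\beta,\gamma)$. They light their common bus neighbor.
3. The bit spreads along the trees of copies for $2b$ layers. Every copy of a bus of level $t$ now has exactly one lit node.
4. For $i=2,\dots,q$ in turn, the nodes of each chain gate $(p_i;p_{i-1},a_i)$ whose two tail neighbors are lit light their head neighbors.

In stage 4, a gate of level $t$ lights one head node if it is on, and both if it is off. So the copy of $p_q$ in unit $(t,j)$ has one lit node if $w_{t,j}=1$, and two otherwise. Nothing is lit in other levels or in the unmarked graph.

**Broadcasting.** The skeleton node attached to this copy sets a channel $W_{t,j}$ if it has exactly one lit neighbor. It sets a channel $E_t$ if it has at least one. These channels are spread to all nodes by taking ORs for $O(\log N)$ layers.

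**Selecting.** After pooling, every channel is either zero or at least $1/(T+1)$. The MLP can therefore recover its OR over the bag. It finds the first $t$ for which $E_t=0$ and computes $k_t$ from the channels $W$ by (1). It outputs weight one on the first key gate of unit $(t,k_t)$, and zero elsewhere.

### 5.3 Downstream Prediction Network

The prediction network uses the same encoder. It pools the channels $W_{t,j}$ and reports which are positive.

## 6 Theoretical Analysis

**Theorem 1 (Policy-Learn is separated from all policies with fewer rounds).** *Fix $\kappa\ge1$. Let $N$ be sufficiently large and $2\le T\le N/\log^2N$. Then $\mathcal F$ consists of $2^{\Omega(N)}$ pairwise non-isomorphic, WL-indistinguishable, connected, featureless graphs on $N$ nodes, of maximum degree at most $8\kappa+7$. Moreover:*

*(i) With one choice of polynomially many weights, $O(\log N)$ message-passing layers and $T$ selections, Policy-Learn identifies every member of $\mathcal F$ with probability one.*

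*(ii) For $1\le R<T$, every $R$-round policy of order $\kappa$ and bag size $B\ge1$ identifies a uniformly random member with probability at most*
$$\varepsilon=\left(\frac{C_\kappa\,B}{N(1-R/T)}\right)^{\lceil (T-R)/32\rceil},\qquad C_\kappa=2^{14}\kappa(2\kappa+1).$$
*If $B<T/\kappa$, the probability is also at most $1/N$.*

*(iii) There is a binary label on $\mathcal F$ that every such policy predicts with probability at most $1/2+\varepsilon$.*

To read a level without waiting for its predecessors, a policy must guess the key or probe a quarter of the level's units. Either costs about $s=\Theta(N/T)$ marks. Depth-robustness means that saving $T-R$ rounds requires $\Omega(T-R)$ such shortcuts.

For $R=1$ and $B=T$, the success probability is $(O(T/N))^{\Omega(T)}$, compared with $T!/T^T\ge e^{-T}$ on the CSL family. The next result shows that no family forces a bag of larger order than $\mathcal F$ does.

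**Theorem 2 (Rounds can be traded for subgraphs).** *Let $1\le R<T\le N$. Suppose that Policy-Learn identifies a family of $N$-node graphs with probability one using $T$ selections. Then an $R$-round policy of order one and bag size at most $T+\lceil16N(1-R/T)\rceil$ identifies each member with probability at least $3/4$.*

Theorems 1 and 2 together answer our question.

**Corollary 1 (The optimal advantage).** *Fix $\kappa$, let $N$ be large, and let $1\le R<T\le N/\log^2N$. Among all $N$-node families that Policy-Learn identifies with probability one using $T$ selections, the worst-case bag size needed by an $R$-round policy of order $\kappa$ to succeed with probability $3/4$ on every member is*
$$\Theta_\kappa\big(T+N(1-R/T)\big).$$

Finally, architectures such as DSS-GNN (Bevilacqua et al., 2022) exchange information between subgraphs at every layer. Concatenating a node's states across the bag turns such a network into an MPNN on one graph carrying all the marks. Accordingly, call a policy *communicating* if it names single nodes and, after each round, receives the view of the tuple of all nodes named so far.

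**Theorem 3 (Communication does not close the gap).** *Let $N$ be sufficiently large.*

*(a) For $2\le T\le N/\log^3N$, there is a family of $N$-node graphs that Policy-Learn identifies with $T$ selections, while for every $R<T$ a communicating $R$-round policy with success probability $3/4$ needs bag size*
$$\Omega\left(\frac{N(1-R/T)}{\log T\,\log N}\right).$$

*(b) There is a family of $N$-node graphs that Policy-Learn identifies with two selections, while a communicating one-round policy of bag size $B$ identifies a uniformly random member with probability at most $1/2+64B/N$.*

## 7 Conclusions

Sequential selection can replace a constant fraction of the full bag by two subgraphs, and in the worst case each round given up costs $\Theta(N/T)$ subgraphs. These results concern what the architectures can represent, and they use purpose-built graphs with unoptimized constants. They do not show that training finds the weights. Whether the logarithmic factors in Theorem 3(a) can be removed remains open.

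## A Proofs

We first show that closed walks cannot detect the state of a gate.

**Lemma 2.** *In a gate graph, closed-walk encodings are constant on cells and independent of the gate states.*

*Proof.* In this proof, treat skeleton nodes and leaves as one-node cells. The values of a gate node's neighbors in its three copies are three distinct nonzero linear forms on $\mathbb F_2^3$, in either state. Normalizing the following vectors therefore gives an orthonormal basis:

- the indicator of each cell;
- the vector $(-1)^{\text{value}}$ on each copy;
- on each gate, the three characters $(-1)^{\text{value}}$ given by its variables;
- on each gate, the four remaining nontrivial characters of $\mathbb F_2^3$.

The numbers of neighbors between cells do not depend on the states. So $A$ preserves the span of the indicators and acts on it independently of the states.

Before normalization, $A$ maps the sign vector of a copy to the sum of the sign vectors of adjacent copies and the corresponding characters of attached gates. It maps such a gate character to four times the sign vector of its copy. It annihilates the remaining characters.

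Thus $A$ is block diagonal, with one block for the indicators, one for each variable, and one-dimensional zero blocks. Its matrix in this basis is independent of the states. Degrees are constant on cells and independent of the states, so the same conclusions hold for every product $M$ of $A$ and $D^{\pm1/2}$.

The three variables of a gate are distinct, so no block contains two basis vectors supported on the same cell. For $u$ in a cell $C$, it follows that
$$M_{uu}=\frac1{|C|}\sum_{\varphi\text{ supported on }C}\langle\varphi,M\varphi\rangle .$$
This depends neither on the choice of $u\in C$ nor on the states. ∎

**Proof of Proposition 1.** Partition the nodes as follows. Skeleton nodes and leaves are singletons. Copies of variables in $K$ are split into singletons, and other copies are left whole. Gates with all three variables in $K$ are split into singletons. Every other gate is split according to the values of its variables in $K$. By (b), the partition is the same in both graphs.

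We claim that the number of neighbors a node has in a given class depends only on its own class, and is the same in both graphs. This is clear for edges at skeleton nodes and edges between copies. It remains to consider a class $C$ in a gate and the attached copy of a variable $v$.

If $v\in K$, then all of $C$ is joined to one node of the copy. By (b), it is the same node in both graphs.

If $v\notin K$, each node of $C$ has one neighbor in the copy. When the gate is off, its three linear forms are independent. When it is on, they are pairwise independent, and by (a) at most one of its variables is in $K$. In both cases, the form of $v$ is nonconstant on the affine subspace $C$. Each node of the copy therefore has $|C|/2$ neighbors in $C$. This proves the claim.

Marked nodes are singletons. With Lemma 2, this shows that the initial colors are constant on classes and agree between the graphs. By the claim, both properties persist at every iteration. ∎

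The next proof is included for completeness. Part (a) follows the local-expansion argument of Erdős et al. (1975) and Alwen et al. (2018).

**Proof of Lemma 1.** (a) Include every edge $(i,j)$ with $0<j-i\le\log T$. Include each longer forward edge independently with probability $\min(1,c/(j-i))$, where $c=4\cdot24^2$. We want the following property.

> $(*)$ If $P,P'$ lie in an interval of $r$ vertices, $\max P<\min P'$, and $|P|,|P'|\ge r/24$, then some edge goes from $P$ to $P'$.

This is automatic for $r\le\log T$. For larger $r$, there are at most $T3^r\le6^r$ choices of the interval and the sets, and each fails with probability at most $e^{-4r}$. The total failure probability is below $1/2$.

Each out-degree $Y$ is a sum of independent indicators, with mean $\mu=O(\log T)$. Hence $\Pr[Y>d]\le2^{-d}\,\mathbb E2^Y\le2^{-d}e^\mu\le1/(4T)$ for a suitable $d=O(\log T)$. We can thus fix $\Gamma$ satisfying both $(*)$ and the degree bound.

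Given $X$, call a vertex *good* if every interval $I$ containing it has $|I\cap X|\le|I|/8$. Good vertices are outside $X$. Cover the other vertices by an inclusion-minimal collection of violating intervals. No point lies in three of these intervals, so at most $16|X|$ vertices are not good.

Let $x$ be good. Let $U$ consist of the vertices outside $X$ that cannot be reached from $x$ in $\Gamma-X$. We show by induction that $|U\cap[x,x+r)|\le r/8$ whenever this interval lies in $[T]$. The case $r=1$ is clear. For $r\ge2$, put $r'=\lceil r/2\rceil\le2r/3$. At least $3r'/4\ge r/24$ vertices of $[x,x+r')$ are reachable. By $(*)$, fewer than $r/24$ vertices of $[x+r',x+r)$ lie in $U$. The total is at most $r'/8+r/24\le r/8$.

Consequently, for good vertices $x<y$, at least three quarters of $[x,y]$ is reachable from $x$. By symmetry, at least three quarters can reach $y$. So $x$ reaches $y$, and one directed path passes through all good vertices.

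(b) Choose $H$ uniformly. By Hoeffding's inequality, a fixed nontrivial combination of rows has weight at most $s/4$ with probability at most $e^{-s/8}$. Since $2^\nu e^{-s/8}<1$, some $H$ has no such combination. Its rows remain independent after any set of at most $s/4$ columns is deleted, which gives the claim. ∎

**Proof of Proposition 2.** Suppose that $w$ and $w'$ give the same answers on the marked units. We construct the set $K$ of Proposition 1 one level at a time.

If a probe in level $t$ hits, then the two inputs have the same word and key there. All states in that level agree, and we put all its variables into $K$.

Otherwise, assign vectors in $\mathbb F_2^q$ to the variables of the level:
$$a_i\mapsto e_i,\qquad p_i\mapsto e_1+\dots+e_i,\qquad x,y\mapsto0.$$
Let $V$ be the span of the vectors of touched variables. Each mark contributes dimension at most two, so $\dim V\le2\kappa<q$. Let $m$ be the least index with $e_m\notin V$. Put into $K$ the buses whose vectors lie in $V$, and the private variables of marked units whose vectors lie in $V$. In each unmarked unit, add the private variables $p_i$ with $i<m$. Then $K$ contains all touched variables.

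In a marked unit, the states agree and the key gates are off. The three vectors of a chain gate sum to zero, so it cannot have exactly two variables in $K$.

In an unmarked unit, a key gate has at most its bus in $K$. The chain gate with head $p_i$ has three variables in $K$ if $i<m$, only $p_{m-1}$ if $i=m$, and at most $a_i$ if $i>m$. A gate whose states differ has head $x$ or $p_q$, and neither is in $K$.

Conditions (a) and (b) of Proposition 1 therefore hold. ∎

We next bound what probes can achieve. Call the setting of Section 4 the *coded game*. For Theorem 3 we also need the *plain game*. There $w_t\in\mathbb F_2^\nu$ for some $\nu\ge db+\lceil\log N\rceil$, the matrix $H$ is the identity, and keys are given by (1). A probe reports whether it hits, and returns $w_t$ if it does. In both games $sT\le N$.

The *label* of $w$ is the sum over $t$ of the last coordinate of $Hw_t$. At any moment, a level is *sealed* if it has not been hit and fewer than $s/4$ of its units have been probed.

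**Lemma 3.** *In either game, let $w$ be uniform. Let a deterministic algorithm make at most $Q\ge1$ probes in $R<T$ rounds, and let $S$ be the number of levels sealed at the end. Put $\Delta=T-R$ and $m=\lceil\Delta/32\rceil$.*

*(a) Given all answers, $w$ is uniform on a set of at least $N^S$ inputs. If $S\ge1$, its label is unbiased.*

*(b) $\mathbb E[N^{-S}]\le\big(256\,Q/(s\Delta)\big)^m$.*

*Proof.* If level $i$ is sealed, we can add a vector to $w_i$ that changes $Hw_i$ by any prescribed amount and leaves all revealed coordinates of $w_i$ fixed. This follows from Lemma 1(b) in the coded game and is immediate in the plain game. Call this operation a *shift*.

(a) Shifts that alter only spare coordinates change no key and no answer. There are at least $N$ of them for each sealed level, and one of them flips the label.

(b) Answer the probes of each round one at a time, in decreasing order of level. Call a probe in level $t$ *blind* if, just before it, both $t$ and some in-neighbor $i$ of $t$ in $\Gamma$ are sealed.

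*Blind probes rarely hit.* Condition on the answers preceding a blind probe. Let $j,j'$ be unprobed positions in level $t$. Shift $w_i$ so that $z_{i,t}$ changes by $j+j'$ and the rest of $Hw_i$ is fixed. This changes no key except $k_t$. It is a bijection from the consistent inputs with $k_t=j$ to those with $k_t=j'$. Hence $k_t$ is uniform on more than $3s/4$ positions, and the probe hits with probability at most $2/s$. If $L$ counts blind hits, successive conditioning gives, for every $\lambda\ge1$,
$$\mathbb E\lambda^L\le(1+2\lambda/s)^Q\le e^{2\lambda Q/s}. \tag{2}$$

*Many levels are sealed or blindly hit.* We may assume $Q<s\Delta/256$, since otherwise the bound is trivial. Let $X$ contain the levels that are sealed at the end, receive a blind hit, or have at least $s/4$ units probed. Then
$$|X|\le S+L+4Q/s\le S+L+\Delta/64.$$

A level $t\notin X$ ceases to be sealed through a hit that is not blind. At that moment, all its in-neighbors are already unsealed. Because probes are answered in decreasing order of level, they were unsealed in earlier rounds. A path in $\Gamma-X$ therefore has at most $R$ vertices. Lemma 1(a) gives $|X|\ge\Delta/16$, and so $S+L\ge m$.

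Take $\lambda=sm/(2Q)$, which lies in $[1,N]$. Then $N^{-S}\le\lambda^{L-m}$, and (2) yields
$$\mathbb E[N^{-S}]\le(e/\lambda)^m=\left(\frac{2eQ}{sm}\right)^m\le\left(\frac{256\,Q}{s\Delta}\right)^m.\qquad∎$$

**Proof of Theorem 1.** Use the networks of Section 5. By induction, the $t$-th root lies in the first key gate of unit $(t,k_t)$. After that selection, the pooled channels $E$ indicate levels $1,\dots,t$, and the channels $W$ hold $w_1,\dots,w_t$. The prediction network thus outputs $w$ on every run, proving (i).

The output distribution of Policy-Learn is isomorphism invariant, so the $2^{sT}>2^{N/(64q)}$ graphs $G_w$ are pairwise non-isomorphic. They are WL-indistinguishable by Proposition 1 with $K=\emptyset$.

For (ii) and (iii), it suffices to treat each fixed choice of the policy's randomness. By Proposition 2, the policy can be simulated with $Q=\kappa B$ probes in $R$ rounds. By Lemma 3 and $s>N/(64qT)$, it identifies $w$ with probability at most $\mathbb E[N^{-S}]\le\varepsilon$. If $\kappa B<T$, some level is never probed, so $S\ge1$ and the probability is at most $1/N$. It predicts the label with probability at most $1/2+\Pr[S=0]\le1/2+\varepsilon$. ∎

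**Proof of Theorem 2.** Let $\Delta=T-R$ and $r=\min(N,\lceil16N\Delta/T\rceil)$. Fix the input and the random choices of Policy-Learn, and let $v_1,\dots,v_T$ be its roots.

In the first round, request the views of $v_1$ and of the nodes in an independent, uniformly random $r$-set $X$. Then simulate Policy-Learn, spending a round only when it selects a root whose view is not yet known. Give up if this would exceed $R$ rounds. The bag size is at most $r+T$. If $r=N$, one round suffices.

Otherwise, extend $\{v_2,\dots,v_T\}$ to a set $Z$ of exactly $T-1$ nodes, independently of $X$. The simulation needs at most $T-Y$ rounds, where $Y=|X\cap Z|$. This variable is hypergeometric, with mean $\mu=(T-1)r/N\ge8\Delta$ and variance at most $\mu$. By Chebyshev's inequality,
$$\Pr[Y<\Delta]\le\frac{\mu}{(7\mu/8)^2}\le\frac8{49}<\frac14.\qquad∎$$

**Proof of Theorem 3.** A *plain unit* storing $m$ bits has private one-copy variables $x,y,r_1,\dots,r_m$ and gates $(r_i;x,y)$. Gate $i$ is on exactly when bit $i$ is one. The unit has $10m+4$ nodes in $2m+2$ cells. Graphs built from plain units have two properties.

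First, one mark in a gate of a unit reads all its bits. The root lights its neighbors in $x$ and $y$. As in stage 4 of Section 5.2, each gate then lights one head node if it is on and two if it is off. Addressing, broadcasting and selection work as before.

Second, the view of a tuple of any length depends only on the bits stored in marked units. This is Proposition 1, with $K$ the set of all variables of those units.

(a) Put $\nu=(d+1)\lceil\log N\rceil$. Let $s=2^b$ be the largest power of two not exceeding $N/(32\nu T)$, which is at least two for large $N$. Build $T$ levels of $s$ plain units with $\nu$ bits each. These fit in $N$ nodes. For an input $w$ of the plain game, let unit $(t,k_t)$ store $w_t$ and let all other units store zero.

By the first property, Policy-Learn recovers $w$ in $T$ selections. By the second, a communicating policy of bag size $B$ can be simulated by $B$ probes in the same number of rounds. By Lemma 3, success probability $3/4$ requires $B=\Omega(s(T-R))$. The claim follows from $s>N/(64\nu T)$ and $\nu=O(\log T\log N)$.

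(b) Let $s=2^b$ be the largest power of two not exceeding $N/64$. Use one plain unit storing an address $k\in\mathbb F_2^b$, and $s$ one-bit units indexed by $\mathbb F_2^b$. These fit in $N$ nodes. Unit $k$ stores a bit $\theta$, and the other one-bit units store zero. Policy-Learn reads $k$ with its first selection and $\theta$ with its second.

Choose $k$ and $\theta$ uniformly. The marks of a one-round policy are independent of both, so they meet unit $k$ with probability at most $B/s$. If they miss it, the view is independent of $\theta$. The success probability is therefore at most $1/2+B/(2s)\le1/2+64B/N$. ∎
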